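# A DIRECT PROOF OF THE SYMMETRIC PRODUCT SUPPORT THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ and $V\neq 0$ be real matrices such that $U$ is in the range of $V$. The main theorem of the support theory of Boman and Hendrickson states that the support number $\sigma(UU^T,VV^T)$ is the smallest value of $\|W\|_2^2$ over all solutions of $VW=U$. We prove this by solving one linear system and making two substitutions in one identity, each followed by the Cauchy–Schwarz inequality. The proof uses no eigenvalues, pseudoinverses, projections or extensions of linear maps. It does not even use the equality $\|W^T\|_2=\|W\|_2$, which comes out as the case $V=I$.

## 1. Introduction

The convergence of preconditioned conjugate gradients can be estimated by comparing the quadratic form of the system matrix $A$ with that of the preconditioner $B$. Boman and Hendrickson [2] organized such comparisons around the *support number* $\sigma(A,B)$. Their central result, the Symmetric Product Support Theorem [2, Theorem 4.5], expresses this number in terms of factorizations $A=UU^T$ and $B=VV^T$. The factors may be rectangular and rank deficient. The theorem yields the congestion–dilation bounds for graph Laplacians [2, §9], and Chen, Gilbert, and Toledo [3] showed that many splitting arguments can also be read as applications of it.

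Several proofs are available. The one in [2] combines a congruence property of support numbers, their description as eigenvalues, and the Moore–Penrose pseudoinverse. Toledo and Avron [9] approach the theorem through generalized eigenvalues and singular values. The statement is also the matrix case of the norm formula in Douglas's factorization lemma [6] (see [1, Theorem 1.1]). Douglas's argument, which is still the standard one (see, for example, [8, §2]), is the simplest we know of, and we take it as our benchmark.

The arguments of [2] and [6] bound $W^T$ and then pass to $W$ by the equality $\|W^T\|_2=\|W\|_2$. That equality is itself the case $V=I$ of the theorem. Our observation is that its usual two-line proof already proves the general case, provided $W$ is written as $V^TX$. No reduction to the special case is needed.

The ingredients are not new. Solving an equation with the Gram matrix $VV^T$, and testing that equation against its own solution, is how the cost of a control is estimated in the Hilbert uniqueness method of Lions [7] (see also [10, §5.2.3]). We borrow the device from there. The connection between control and Douglas's lemma goes back to Dolecki and Russell [4]. Our contribution is only the arrangement, in which both halves of the theorem come from the same identity.

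In §2 we recall the definitions and the one fact about ranges that we need. The proof is in §3. We compare it with the earlier proofs in §4 and give a small example in §5.

## 2. Definitions and concepts

Throughout, $U\in\mathbb R^{n\times k}$ and $V\in\mathbb R^{n\times p}$. We write $\|x\|$ for the Euclidean norm of a vector. The norm $\|W\|_2$ of a matrix is the least $c\ge 0$ such that $\|Wy\|\le c\|y\|$ for all $y$.

**Definition 2.1** ([2]). *The support number of a pair $(A,B)$ is*

$$\sigma(A,B)=\min\{t\in\mathbb R \mid x^T(\tau B-A)x\ge 0\text{ for all }x\text{ and all }\tau\ge t\}.$$

For $A=UU^T$ and $B=VV^T$, the quadratic form in the definition equals $\tau\|V^Tx\|^2-\|U^Tx\|^2$. This is nondecreasing in $\tau$. If $V\ne0$ and $\tau<0$, it is negative for some $x$. So for $V\neq 0$, the support number is the square of the least $s\ge0$ such that

$$\|U^Tx\|\le s\,\|V^Tx\|\quad\text{for all }x. \tag{2.1}$$

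We call any $s\ge 0$ that satisfies (2.1) *admissible*.

We remark that the condition $V\ne0$ is implicit in [2, Theorem 4.5]. When $U$ and $V$ are both zero, the conventions of [2] give $\sigma=-\infty$, while the smallest solution has norm $0$. If one restricts $t$ to be nonnegative, the proof below covers this case too.

The following textbook fact is the reason that normal equations are always solvable.

**Lemma 2.2.** $\mathrm{Range}(VV^T)=\mathrm{Range}(V)$.

*Proof.* If $VV^Tx=0$, then $\|V^Tx\|^2=x^TVV^Tx=0$. Hence $VV^T$ and $V^T$ have the same null space, and $\operatorname{rank}(VV^T)=\operatorname{rank}(V^T)=\operatorname{rank}(V)$. The inclusion $\mathrm{Range}(VV^T)\subseteq\mathrm{Range}(V)$ is therefore an equality. ∎

## 3. Main support result

**Theorem 3.1** (Symmetric Product Support). *Suppose $V\ne0$ and the columns of $U$ lie in the range of $V$. Then*

$$\sigma(UU^T,VV^T)=\min_W\|W\|_2^2\quad\text{subject to}\quad VW=U.$$

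*The minimum is attained at $W_*=V^TX$, where $X$ is any solution of $VV^TX=U$.*

*Proof.* By Lemma 2.2 such an $X$ exists, and $VW_*=U$. Every solution $W$ of $VW=U$ satisfies

$$(U^Tx)^Ty=(V^Tx)^T(Wy)\quad\text{for all }x,y. \tag{3.1}$$

We make each side of (3.1) a square in turn, and apply Cauchy–Schwarz to the other side.

(a) Let $W$ be any solution. Given $x$, put $y=U^Tx$. Then

$$\|U^Tx\|^2=(V^Tx)^T(Wy)\le\|W\|_2\,\|V^Tx\|\,\|U^Tx\|,$$

so $\|W\|_2$ is admissible.

(b) Let $s$ be admissible. Given $y$, put $x=Xy$, so that $V^Tx=W_*y$. Then

$$\|W_*y\|^2=(U^Tx)^Ty\le s\,\|V^Tx\|\,\|y\|=s\,\|W_*y\|\,\|y\|,$$

so $\|W_*\|_2\le s$.

Thus $\|W_*\|_2$ is the least admissible number, and by (a) no solution has a smaller norm. ∎

In each step we cancelled a common factor. If that factor is zero, the inequality we want holds trivially. The same proof applies to complex matrices, with conjugate transposes.

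Taking $k=1$ gives the Rank-1 Support Theorem [2, Theorem 4.4].

**Corollary 3.2.** *Suppose $V\neq0$ and the vector $u$ is in the range of $V$. Then*

$$\sigma(uu^T,VV^T)=\min\{w^Tw\mid Vw=u\}=u^Tx$$

*for any $x$ with $VV^Tx=u$.*

*Proof.* By Theorem 3.1 the minimum is attained at $w=V^Tx$, and $w^Tw=x^TVV^Tx=u^Tx$. ∎

## 4. Relationship to earlier proofs

All of the proofs arrive at the same matrix. Our $W_*$ equals $V^+U$, where $V^+$ is the pseudoinverse, and it is also Douglas's reduced solution. The proofs differ in how they construct this matrix and bound its norm. We restate the two shortest earlier arguments in our notation so that the reader can compare them with §3. Both obtain step (a) from

$$\|U^Tx\|=\|W^TV^Tx\|\le\|W^T\|_2\|V^Tx\|=\|W\|_2\|V^Tx\|.$$

For step (b), let $s$ be admissible.

**4.1. The pseudoinverse proof.** This is the argument of [2] with the eigenvalues removed. Construct $V^+$ and put $W=V^+U$. Since $VV^+$ is the identity on the range of $V$, we have $VW=U$. Since $V^+V$ is an orthogonal projector, (2.1) gives

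$$\|W^Tz\|=\|U^T(V^+)^Tz\|\le s\,\|(V^+V)^Tz\|\le s\,\|z\|.$$

Finally, $\|W\|_2=\|W^T\|_2\le s$.

**4.2. Douglas's proof.** Define a map $D$ on $\mathrm{Range}(V^T)$ by $D(V^Tx)=U^Tx$. Use (2.1) to check that $D$ is well defined, linear, and of norm at most $s$. Decompose $\mathbb R^p$ into $\mathrm{Range}(V^T)$ and its orthogonal complement, and extend $D$ by zero on the complement. By Pythagoras's theorem, the norm does not increase. Then $W=D^T$ satisfies $VW=U$, and $\|W\|_2=\|D\|_2\le s$.

**4.3. What is saved.** Every proof needs some fact about subspaces. Ours is Lemma 2.2, which is on the same level as the orthogonal decomposition in §4.2 and makes no statement about matrix norms. Beyond that fact, each earlier proof has two stages: it builds and bounds an auxiliary map, and then it invokes $\|W^T\|_2=\|W\|_2$.

The proof in §3 has only one stage. To see this, set $V=I$. Then $X=W_*=U$, and the least admissible number is $\|U^T\|_2$. Steps (a) and (b) become, line for line, the usual Cauchy–Schwarz proof that $\|U^T\|_2=\|U\|_2$. So the whole estimate in §3 is as long as the proof of a fact that the earlier arguments quote. The partially defined map, its well-definedness, its extension, and the norm of that extension all drop out.

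The comparison also holds if standard facts about norms may be quoted freely. Since $W_*^TW_*=W_*^TV^TX=U^TX$, all of step (b) is then the single line

$$\|W_*\|_2^2=\|U^TX\|_2\le s\,\|V^TX\|_2=s\,\|W_*\|_2 .$$

Douglas's proof is already short, so the saving is small in absolute terms. His proof also has an advantage that ours lacks. It works for arbitrary bounded operators on Hilbert space, where Lemma 2.2 can fail. Our simplification is for matrices, which is the setting of [2].

## 5. Example: a triangle

Let $V$ be the incidence matrix of a triangle, and let $u$ be one of its edges:

$$V=\begin{pmatrix}1&0&1\\-1&1&0\\0&-1&-1\end{pmatrix},\qquad u=\begin{pmatrix}1\\0\\-1\end{pmatrix}.$$

Here $VV^T$ is singular and $Vw=u$ has many solutions. Supporting the edge by the other two edges corresponds to $w=(1,1,0)^T$ and gives the bound $2$. Supporting it by itself corresponds to $w=(0,0,1)^T$ and gives the bound $1$.

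Since $VV^Tu=3u$, we may take $x=u/3$ in Corollary 3.2. Then $w_*=V^Tx=\frac13(1,1,2)^T$ and $\sigma(uu^T,VV^T)=u^Tx=2/3$. In electrical terms, $x$ is a potential, $w_*$ is the current it drives, and $2/3$ is the effective resistance. The minimality of $w_*$ is Thomson's principle [5].

## 6. Summary

The two inequalities in the Symmetric Product Support Theorem come from the identity (3.1). The substitution $y=U^Tx$ shows that every solution of $VW=U$ bounds the support number. The substitution $x=Xy$ shows that the solution $V^TX$ attains it. No rank assumption is needed beyond $V\ne0$, and none of the auxiliary results of [2] is used.

## References

Result numbers in [2] refer to the revised manuscript of October 2002.

[1] M. L. Arias, G. Corach, and M. C. Gonzalez. Generalized inverses and Douglas equations. *Proc. Amer. Math. Soc.*, 136:3177–3183, 2008.

[2] E. G. Boman and B. Hendrickson. Support theory for preconditioning. *SIAM J. Matrix Anal. Appl.*, 25(3):694–717, 2003.

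[3] D. Chen, J. R. Gilbert, and S. Toledo. Obtaining bounds on the two norm of a matrix from the splitting lemma. *Electron. Trans. Numer. Anal.*, 21:28–46, 2005.

[4] S. Dolecki and D. L. Russell. A general theory of observation and control. *SIAM J. Control Optim.*, 15(2):185–220, 1977.

[5] P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[6] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.*, 17:413–415, 1966.

[7] J.-L. Lions. Exact controllability, stabilization and perturbations for distributed systems. *SIAM Review*, 30(1):1–68, 1988.

[8] S. Nayak. The Douglas lemma for von Neumann algebras and some applications. arXiv:1707.04378, 2017.

[9] S. Toledo and H. Avron. Combinatorial preconditioners. In U. Naumann and O. Schenk, editors, *Combinatorial Scientific Computing*. CRC Press, 2012.

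[10] E. Trélat. *Control in Finite and Infinite Dimension*. arXiv:2312.15925.
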